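# When More Data Must Hurt: Exact Limits on the Learning Curves of Adversarially Robust Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training can lose standard accuracy as its training set grows. In ordinary classification, such behavior can always be removed by changing the learning algorithm. We show that in robust classification it cannot, and we determine how much accuracy must be lost. We first study Gaussian mixtures with infinitely many features and the 0-1 loss, where the perturbation radius is at most a fraction $\theta$ of each nonzero feature mean. Among all algorithms whose robust error converges to the optimum, the minimax increase of the standard error is zero for $\theta\le1/2$. For $\theta>1/2$ it is exactly $\sup_{k>0}[\Phi(k)-\Phi(2k\sqrt{\theta(1-\theta)})]$, where $\Phi$ is the standard normal distribution function. In finite dimension $d$ the increase can be avoided, but a problem solvable from $O(\log d)$ examples may then require nearly $d$. Finally, for any norm on the plane and any universally consistent robust learner, we construct a linearly separable distribution on which the standard error oscillates forever between nearly $0$ and nearly $1/2$.

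## 1 Introduction

A robust classifier should be correct on perturbed inputs, but most of its inputs will be unperturbed. The two goals can conflict [20], and robustness can require additional data [19]. One might still hope that collecting data never makes a robust model worse.

Min, Chen and Karbasi [15] showed that adversarial training does not have this property. For a Gaussian mixture with a linear loss, they proved that its standard test loss decreases, double descends or eventually increases, depending on the strength of the adversary. They also gave a planar example for the 0-1 loss, and suggested that a different training framework might be needed.

There is good reason to look for one. Devroye, Györfi and Lugosi [7, Problem 6.16] conjectured that no universally consistent classification rule has a monotone learning curve. Pestov [18] refuted this, and Bousquet et al. [3] showed that every classification rule can be made monotone at little cost. Without an adversary, therefore, an increasing learning curve is a repairable defect of the algorithm.

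We ask whether the same holds with an adversary. *Can an algorithm approach the optimal robust error while its standard error never increases?*

### 1.1 Our Contributions

Our lower bounds concern the 0-1 loss and cover all learners, including randomized, improper and computationally unbounded ones.

- **An exact phase transition.** In the Gaussian model of [15] with infinitely many features, we compute the minimax increase of the standard error (Theorem 1). It vanishes exactly when the adversary can remove at most half of each feature's mean.
- **Multiple descent for every learner.** Above this threshold, every consistent learner has a distribution on which its error rises and falls infinitely often. If the radius may approach the means, any finite sequence of error levels can be forced (Theorem 2).
- **An exponential cost in finite dimension.** With $d$ features, a monotone learner exists and needs $O(d)$ examples. This is nearly optimal even on problems that can otherwise be solved from $O(\log d)$ examples (Theorems 3 and 4).
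- **No convergence in the plane.** For every norm and every positive radius, the standard error of a universally consistent robust learner fails to converge on some distribution (Theorem 5). Thus the conjecture of Devroye, Györfi and Lugosi becomes true when consistency refers to the robust error.

## 2 Related Work

The closest work is [15], together with that of Chen et al. [5], who showed that more data can enlarge the difference between adversarially and normally trained models. Both analyze specified training rules. Optimal robust classifiers for Gaussian mixtures were identified in [1, 6, 8], and we use their description. Montasser [16] and Hanneke and Shaeiri [10] recently obtained robust sample complexities linear in the VC dimension. Those bounds do not control the direction in which the standard error moves.

Loog et al. [13] exhibited non-monotone empirical risk minimizers. Chen et al. [4] designed generalization curves for least squares as the dimension grows, and Nakkiran et al. [17] removed double descent from isotropic regression by tuning the penalty. The transformation in [3] retains a learner's standard accuracy but makes no promise about robustness. Our positive results borrow its idea of degrading the output by a decreasing amount.

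Our lower bounds share a mechanism with the impossibility results of Donoho [9] and Low [14] for confidence intervals: a finite sample cannot rule out hidden structure. The second-moment and moment-matching calculations are classical [11, 12]. The planar argument uses the conflict graph of a robust classification problem [1, 21], and consistency for the robust error was studied in [2].

## 3 Preliminaries

Let $(x,y)$ have distribution $\mathcal D$, with $y\in\{\pm1\}$, and fix a radius $\varepsilon>0$. The standard and robust errors of a Borel classifier $h$ are
$$
L(h)=\mathbb P(h(x)\ne y),\qquad
R(h)=\mathbb P\big(\exists\tilde x:\ \|\tilde x-x\|\le\varepsilon,\ h(\tilde x)\ne y\big).
$$
Write $R^*=\inf_hR(h)$. A *learner* maps $n$ i.i.d. examples and an independent random seed to a classifier. Its prediction is jointly Borel in the sample, seed and test point, so the events above are universally measurable.

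Let $L_n$ and $R_n$ be the expected errors of its output. The learner is *consistent* on a family of distributions if $R_n\to R^*$ for each member. No rate is required. We measure the harm caused by additional data by
$$
\operatorname{rise}(\mathcal D)=\sup_{n\le n'}\,(L_{n'}-L_n).
$$
The rise is zero exactly when $L_n$ is nonincreasing.

## 4 Theoretical Results

Sections 4.1 and 4.2 treat Gaussian mixtures under $\ell^\infty$ perturbations. Section 4.3 treats arbitrary distributions and norms.

### 4.1 Gaussian Mixture with 0-1 Loss

As in [15], let $y$ be uniform and $x\mid y\sim\mathcal N(y\mu,\Sigma)$, where $\mu(j)\ge0$ and $\Sigma=\operatorname{diag}(\sigma^2(j))$ with $\sigma(j)>0$. The learner knows $\Sigma$ and $\varepsilon$. We allow $d=\infty$, which gives the Gaussian sequence model.

Let $\mathcal G$ be the set of such means with $\sum_j\mu^2(j)/\sigma^2(j)<\infty$. For $\theta\in(0,1]$, define
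$$
\mathcal G_\theta=\{\mu\in\mathcal G:\ \varepsilon\le\theta\mu(j)\text{ whenever }\mu(j)\ne0\}.
$$
Thus $\theta$ measures the adversary's strength relative to the signal. Call $\Sigma$ *rich* if $d=\infty$ and $\varepsilon/\sigma(j)$ takes every positive rational value infinitely often. Finally, put
$$
c_\theta=\begin{cases}1,&\theta\le1/2,\\2\sqrt{\theta(1-\theta)},&\theta>1/2,\end{cases}
\qquad
\Delta(\theta)=\sup_{k>0}\big[\Phi(k)-\Phi(c_\theta k)\big].
$$

**Theorem 1** (Proof in Appendices A and B). *Let $\Sigma$ be rich and $\theta\in(0,1]$.*

*(a) Every learner consistent on $\mathcal G_\theta$ satisfies $\sup_{\mu\in\mathcal G_\theta}\operatorname{rise}(\mu)\ge\Delta(\theta)$.*

*(b) There is a learner, independent of $\theta$ and consistent on all of $\mathcal G$, with $\operatorname{rise}(\mu)\le\Delta(\theta)$ for all $\mu\in\mathcal G_\theta$. Its robust error $R_n$ is nonincreasing for all $\mu\in\mathcal G$.*

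For $\theta\le1/2$ we have $\Delta(\theta)=0$, so both errors can be monotone together. For every $\theta>1/2$, more data must sometimes hurt. At $\theta=0.9$, for example, every consistent learner has an instance on which its standard error goes from about $10\%$ to about $22\%$. At the endpoint, $\Delta(1)=1/2$.

To explain the threshold, we normalize the coordinates:
$$
z(j)=\frac{x(j)}{\sigma(j)},\qquad m(j)=\frac{\mu(j)}{\sigma(j)},\qquad r(j)=\frac{\varepsilon}{\sigma(j)}.
$$
Then $z\mid y\sim\mathcal N(ym,I)$, and the adversary can move coordinate $j$ by $r(j)$. Define
$$
s=(m-r)_+,\qquad \rho=\|s\|_2,\qquad \tau=\langle r,s\rangle,\qquad \kappa=\rho+\frac\tau\rho\quad(\text{if }\rho>0).\tag{1}
$$
The optimal robust classifier has robust error $\Phi(-\rho)$ and standard error $\Phi(-\kappa)$.

A feature with large mean and large variance increases $\rho$ while barely changing $\tau$. Adding it can decrease $\kappa$ exactly when $\tau>\rho^2$. If there was only one informative feature before, this condition reads $\varepsilon>\mu(j)/2$. A consistent learner must eventually use the features it has found, although it can never exclude a further one. When that feature is found, consistency forces the learner to use it too.

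Repeating this argument produces more complicated curves.

**Theorem 2** (Proof in Appendix A). *Let $\Sigma$ be rich, and fix a learner consistent on $\mathcal G_\theta$.*

*(a) If $\theta>1/2$, there is $\mu\in\mathcal G_\theta$ for which each of $L_{n+1}>L_n$ and $L_{n+1}<L_n$ holds for infinitely many $n$.*

*(b) If $\theta=1$, then for all $v_1,\dots,v_T\in(0,1/2)$ and $\eta>0$, there are $\mu\in\mathcal G_1$ with $T$ nonzero coordinates and $n_1<\dots<n_T$ such that $|L_{n_l}-v_l|\le\eta$ for every $l$.*

### 4.2 The Cost of Monotonicity in Finite Dimension

When $d$ is finite, a learner can wait until it has estimated every coordinate. We show that it must wait almost that long. Call $\mu$ *simple* if exactly one of its coordinates exceeds $\varepsilon$.

**Theorem 3** (Proof in Appendix C). *Fix $\eta\in(0,1/4)$ and $\gamma\in(0,1/2)$.*

*(a) There is $\delta>0$ such that, for all sufficiently large $d$, some $\Sigma$ has the following property. Suppose that at some sample size $n\le d^{1-\gamma}$ a learner has $R_n-R^*\le\delta$ for all simple $\mu$. Then there is $\mu\in\mathcal G$ for which*
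$$
L_n\le\eta,\qquad\text{and}\qquad L_{n'}\ge\tfrac12-\eta\ \text{ whenever }R_{n'}-R^*\le\delta.
$$

*(b) Fix $\theta\in(1/2,1)$. The same statement holds with all means restricted to $\mathcal G_\theta$, with $n\le d^{1/2-\gamma}$, and with the conclusion that $L_{n'}-L_n\ge\Delta(\theta)-\eta$ whenever $R_{n'}-R^*\le\delta$.*

**Theorem 4** (Proof in Appendix B). *Let $d<\infty$ and let $\Sigma$ be any diagonal covariance.*

*(a) There is a learner with $R_n-R^*\le\sqrt{2k\log(2dn)/n}+1/n$ whenever at most $k$ coordinates of $\mu$ exceed $\varepsilon$.*

*(b) There is a learner for which $L_n$ and $R_n$ are nonincreasing for every $\mu\in\mathcal G$. For each $\delta\in(0,1)$, it has $R_n-R^*\le\delta$ once $n\ge C(d+\log(1/\delta))/\delta^4$, where $C$ is an absolute constant.*

At the accuracy $\delta$ of Theorem 3(a), simple problems can therefore be solved from $O(\log d)$ examples. A consistent learner whose rise is always below $1/2-2\eta$ needs more than $d^{1-\gamma}$ examples for the same problems. With $O(d)$ examples, the rise can be eliminated.

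### 4.3 A Two-Dimensional Model

Without a parametric assumption, two dimensions suffice for the obstruction. Call a learner *universally consistent* if it is consistent on all Borel distributions. Such learners exist: adversarial training over a slowly growing family of classifiers is one (Appendix D).

**Theorem 5** (Proof in Appendix D). *Fix any norm on $\mathbb R^d$ with $2\le d<\infty$, any $\varepsilon>0$, and $\eta\in(0,1/4)$. For every universally consistent learner, there is a distribution with bounded support, linearly separable with positive margin, such that*
$$
\liminf_{n\to\infty}L_n\le\eta\qquad\text{and}\qquad\limsup_{n\to\infty}L_n\ge\tfrac12-\eta.
$$

Since $L_n\le R_n\to R^*\le1/2$, the constant $1/2$ is optimal. Pestov's theorem shows that the statement is false at $\varepsilon=0$. Theorem 5 also rules out any universally consistent learner whose standard error always converges to the best value compatible with optimal robustness.

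## 5 Conclusion

The loss of accuracy observed in [15] cannot in general be repaired by replacing adversarial training. It follows from the goal of attaining the optimal robust error. For Gaussian mixtures, it becomes unavoidable when the adversary can remove more than half of a feature's mean, unless the learner can afford to wait for a sample size polynomial in the dimension.

These are worst-case results, and the hard distribution depends on the learner. They do not say how large the effect is on a given dataset. We also leave open the optimal dependence on $\delta$ in Theorem 4(b).

## Appendix A. Proof of Theorem 1(a) and Theorem 2

Appendices A–C use the normalized coordinates and the notation (1). In these appendices, $\|\cdot\|$ is the Euclidean norm.

For a finitely supported unit vector $u\ge0$, let $h_u(z)=\operatorname{sign}\langle u,z\rangle$. Let $h_0\equiv+1$. In both cases,
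$$
L(h_u)=\Phi(-\langle u,m\rangle),\qquad R(h_u)=\Phi(-\langle u,m-r\rangle).\tag{2}
$$

We first show that near-optimal robustness determines the standard error, even for nonlinear classifiers. The formula for $R^*$ is known [1, 6, 8].

**Lemma 6.** *We have $R^*=\Phi(-\rho)$. If $\rho>0$, every learner satisfies*
$$
|L_n-\Phi(-\kappa)|\le e^{\|m\|^2/2}\sqrt{2+1/\rho}\;(R_n-R^*)^{1/4}.
$$

*Proof.* Since $0\le m-s\le r$, the perturbation $z\mapsto z-y(m-s)$ is admissible. It turns the data distribution $P$ into the distribution $Q$ with $z\mid y\sim\mathcal N(ys,I)$. Hence $R(h)\ge Q(h(z)\ne y)$.

The Bayes error of $Q$ is $\Phi(-\rho)$, so $R^*\ge\Phi(-\rho)$. Equality follows by applying (2) to normalized truncations of $s$, or to $u=0$ if $\rho=0$.

Now let $\rho>0$. The Bayes classifier of $Q$ is $h^*=\operatorname{sign}\langle s,z\rangle$, where the series converges almost surely under $P$ and $Q$. Since $\langle s,m\rangle=\rho^2+\tau$, we have $L(h^*)=\Phi(-\kappa)$.

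Suppose $R(h)-R^*\le\delta$ with $0<\delta\le1$. Since $\mathbb E_Q[y\mid z]=\tanh\langle s,z\rangle$,
$$
\mathbb E_Q\big[\tanh|\langle s,z\rangle|\,\mathbf 1\{h\ne h^*\}\big]=Q(h(z)\ne y)-\Phi(-\rho)\le\delta.
$$
For $0<a\le1$, we have $Q(|\langle s,z\rangle|\le a)\le a/\rho$ and $\tanh a\ge a/2$. Taking $a=\sqrt\delta$ gives $Q(h\ne h^*)\le(2+1/\rho)\sqrt\delta$.

Also, $\mathbb E_Q(dP/dQ)^2=e^{\|m-s\|^2}\le e^{\|m\|^2}$. By Cauchy–Schwarz,
$$
|L(h)-L(h^*)|\le P(h\ne h^*)\le e^{\|m\|^2/2}\sqrt{2+1/\rho}\;\delta^{1/4}.
$$
Averaging over the learner's output and applying Jensen's inequality completes the proof. ∎

Next we show that a feature can be hidden from any given learner. Write $\mathbf e_j$ for the $j$th coordinate vector.

**Lemma 7.** *Let $d=\infty$. Fix a learner, a finitely supported $m$, a number $a>0$ and a sample size $n$. Then $L_n(m+a\mathbf e_j)\to L_n(m)$ as $j\to\infty$.*

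*Proof.* Given $n+1$ examples, let $F\in[0,1]$ be the probability over the seed that the learner, trained on the first $n$, misclassifies the last. Then $L_n(m)=\mathbb E_mF$. For $j$ outside the support of $m$, the likelihood ratio of $m+a\mathbf e_j$ to $m$ is
$$
Z_j=\exp\Big(a\sum_{i=1}^{n+1}y_iz_i(j)-\frac{(n+1)a^2}2\Big).
$$
Under $m$, these variables are i.i.d. with mean one and finite variance. The variables $Z_j-1$ are therefore orthogonal and have equal norms. Bessel's inequality gives $\mathbb E_m[F(Z_j-1)]\to0$. ∎

**Lemma 8.** *Let $\Sigma$ be rich and let the learner be consistent on $\mathcal G_\theta$. Let $(b_l,r_l)$ be a finite or infinite sequence of pairs of positive numbers, with $r_l$ rational, $r_l\le\theta(b_l+r_l)$ and $\sum_l(b_l+r_l)^2<\infty$. Put*
$$
\rho_l^2=\sum_{i\le l}b_i^2,\qquad\tau_l=\sum_{i\le l}r_ib_i,\qquad\kappa_l=\rho_l+\tau_l/\rho_l.
$$
*For any tolerances $\eta_l>0$, there are a mean in $\mathcal G_\theta$, with one nonzero coordinate per pair, and sample sizes $n_1<n_2<\cdots$ such that $|L_{n_l}-\Phi(-\kappa_l)|\le\eta_l$ for all $l$.*

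*Proof.* Starting from $m^{(0)}=0$, we construct $m^{(l)}=m^{(l-1)}+(b_l+r_l)\mathbf e_{j_l}$, with distinct indices satisfying $r(j_l)=r_l$. We maintain
$$
|L_{n_i}(m^{(l)})-\Phi(-\kappa_i)|<\eta_i\qquad(i\le l).
$$
By richness and Lemma 7, we can choose $j_l$ so large that the inequalities for $i<l$ persist. The new mean belongs to $\mathcal G_\theta$, and its value of $\kappa$ is $\kappa_l$. Consistency and Lemma 6 then provide a suitable $n_l>n_{l-1}$.

If the sequence is infinite, $m^{(l)}$ converges in $\ell^2$ to the normalization of a mean in $\mathcal G_\theta$. The law of any fixed number of examples converges in total variation, so each inequality passes to the limit in its weak form. ∎

*Proof of Theorem 1(a).* There is nothing to prove for $\theta\le1/2$. Let $1/2<\theta<1$, and take $k>0$ with $\theta k$ rational. Choose
$$
r_1=\theta k,\qquad b_1=(1-\theta)k,\qquad b_2=\sqrt{r_1b_1-b_1^2}.\tag{3}
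$$
Then $\kappa_1=k$ and $\rho_2^2=r_1b_1$. As $r_2\downarrow0$ through the rationals,
$$
\kappa_2\longrightarrow2\sqrt{r_1b_1}=c_\theta k.
$$
By Lemma 8, the supremum of the rise is at least $\Phi(k)-\Phi(c_\theta k)$. The permitted values of $k$ are dense, which proves the claim.

For $\theta=1$, use $\mathcal G_{\theta'}\subseteq\mathcal G_1$ and $\Delta(\theta')\to1/2$ as $\theta'\uparrow1$. ∎

*Proof of Theorem 2.* For (a), we may assume $\theta<1$. Put $\lambda=\theta/(1-\theta)>1$ and regard $\kappa=\sqrt p+\tau/\sqrt p$ as a function of $p=\rho^2$ and $\tau$. Whenever $1<\tau/p\le\lambda$,
$$
\partial_p\kappa=\frac{1-\tau/p}{2\sqrt p}<0,\qquad
(\partial_p+\lambda\partial_\tau)\kappa=\frac{1-\tau/p+2\lambda}{2\sqrt p}>0.
$$
Start with a rational $r_1=\lambda b_1$, so that $\tau_1/\rho_1^2=\lambda$. For even $l$, choose $b_l$ small and then a rational $r_l\le\lambda b_l$ small enough that $\kappa_l<\kappa_{l-1}$. For odd $l>1$, choose a small rational $r_l=\lambda b_l$, so that $\kappa_l>\kappa_{l-1}$.

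At each of these steps we can keep $b_l+r_l\le2^{-l}$ and $1<\tau_l/\rho_l^2\le\lambda$. Apply Lemma 8 with $\eta_l$ less than a third of the distance from $\Phi(-\kappa_l)$ to each neighboring term. The errors $L_{n_l}$ then alternately increase and decrease.

For (b), choose rationals $r_l>0$ with $|\Phi(-r_l)-v_l|<\eta/2$, and set $b_l=\omega^{T+1-l}$. As $\omega\downarrow0$, we have $\rho_l/b_l\to1$ and $\tau_l/b_l\to r_l$, so $\kappa_l\to r_l$. Apply Lemma 8 with small $\omega$ and $\eta_l=\eta/2$. ∎

## Appendix B. Proof of Theorem 1(b) and Theorem 4

Let $\Psi=\Phi-1/2$. This function is odd, increasing and $0.4$-Lipschitz. On $[0,\infty)$ it is concave and subadditive. In particular, for $k\ge0$,
$$
\Psi(ak)\le a\Psi(k)\quad(a\ge1),\qquad \Psi(ak)\ge a\Psi(k)\quad(0\le a\le1).\tag{4}
$$

The learners for Theorems 1(b) and 4(b) work in stages. Given finite dimensions $d_1\le d_2\le\cdots$ and accuracies $\xi_t>0$, choose increasing integers $N_t\ge5(d_t+t+3)/\xi_t^2$.

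Let $\hat m_t$ be the average of $y_iz_i$ over the first $N_t$ examples, restricted to the first $d_t$ coordinates. Put $\hat s_t=(\hat m_t-r)_+$. Let $G_t$ be the event that $\hat m_t$ is within $\xi_t$ of the corresponding restriction of $m$. A standard Gaussian $g\in\mathbb R^{d_t}$ has $\mathbb Ee^{\|g\|^2/4}=2^{d_t/2}$, so Markov's inequality gives
$$
\mathbb P(G_t^c)\le2^{-d_t-t-3}.\tag{5}
$$

Stage $t$ is *active* if $\|\hat s_t\|\ge2^{-t}$. An active stage chooses a unit vector $u_t\ge0$ on its $d_t$ coordinates, as specified below. An inactive stage sets $u_t=0$. Stage $0$ is inactive, with $N_0=d_0=0$ and $G_0$ the sure event.

For $N_t\le n<N_{t+1}$, the learner outputs $h_{u_t}$ with probability $p_t=1-2^{-t}$. Otherwise it draws $j\ge1$ with probability $2^{-j}$ and outputs $-\operatorname{sign}z(j)$, or $h_0$ if $j>d$. Phasing out this poor classifier compensates for the events $G_t^c$.

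**Lemma 9.** *Let $v=m$ or $v=m-r$, put $k_t=\langle u_t,v\rangle$, and let $\Delta\ge0$. Suppose that $k_t\ge0$ on $G_t$ for all $t$. Suppose also that for all $t<t'$,*
$$
p_t\Psi(k_t)\le p_{t'}\Psi(k_{t'})+\Delta\tag{6}
$$
*on $G_t\cap G_{t'}$ whenever stage $t$ is active. Then for all $n\le n'$ we have $L_{n'}-L_n\le\Delta$ if $v=m$, and $R_{n'}-R_n\le\Delta$ if $v=m-r$.*

*Proof.* Put $\bar v=m$ in the first case and $\bar v=m+r$ in the second. Let $S=\sum_{j\le d}2^{-j}\Psi(\bar v(j))$. By (2), the relevant error at stage $t$ is
$$
\tfrac12-p_t\,\mathbb E\Psi(k_t)+2^{-t}S.
$$
Since $|k_t|\le\sum_{j\le d_t}\bar v(j)$, subadditivity gives $|\Psi(k_t)|\le2^{d_t}S$.

Inequality (6) also holds on $G_t\cap G_{t'}$ when stage $t$ is inactive, because $k_{t'}\ge0$. Hence, for every sample,
$$
p_t\Psi(k_t)-p_{t'}\Psi(k_{t'})\le\Delta+(\mathbf 1_{G_t^c}+\mathbf 1_{G_{t'}^c})2^{d_t}S+\mathbf 1_{G_{t'}^c}2^{d_{t'}}S.
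$$
By (5), the expectation is at most $\Delta+3\cdot2^{-t-3}S\le\Delta+(2^{-t}-2^{-t'})S$. This proves the claim. ∎

*Proof of Theorem 1(b).* Let $\rho_t,\tau_t,\kappa_t$ be the quantities (1) for the first $t$ coordinates. Both $\rho_t$ and $\tau_t$ are nondecreasing.

We first compare these population quantities. Suppose $\mu\in\mathcal G_\theta$ and $\rho_t>0$, and put $\vartheta=\tau_t/(\rho_t\kappa_t)$. Since $r(j)\le\theta m(j)$ on the support of $s$, we have $\vartheta\le\theta$. Moreover,
$$
\rho_t=(1-\vartheta)\kappa_t,\qquad\tau_t=\vartheta(1-\vartheta)\kappa_t^2.
$$
For $t'>t$, it follows that
$$
\kappa_{t'}\ge\inf_{a\ge\rho_t}\Big(a+\frac{\tau_t}a\Big)=c_\vartheta\kappa_t\ge c_\theta\kappa_t.
$$
The infimum is attained at $a=\rho_t$ if $\vartheta\le1/2$, and at $a=\sqrt{\tau_t}$ otherwise. Consequently,
$$
\Psi(\kappa_t)\le\Psi(\kappa_{t'})+\Delta(\theta).\tag{7}
$$

Now take $d_t=t$, and let active stages use $u_t=\hat s_t/\|\hat s_t\|$. With $E_t=\|r_{\le t}\|$, choose $\xi_t$ so that
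$$
2\xi_t(1+2^{t+1}E_t)\le4^{-t-2}.
$$
In particular, $\xi_t\le2^{-t-2}$.

Let $\mu\in\mathcal G$, and suppose $G_t$ holds and stage $t$ is active. Then $\|\hat s_t-s_{\le t}\|\le\xi_t$, so $\rho_t\ge2^{-t-1}$ and $\|u_t-s_{\le t}/\rho_t\|\le2\xi_t/\rho_t$. Both $m_{\le t}$ and $(m-r)_{\le t}$ have norm at most $\rho_t+E_t$. Therefore
$$
\max\big\{|\langle u_t,m\rangle-\kappa_t|,\ |\langle u_t,m-r\rangle-\rho_t|\big\}\le4^{-t-2}\le2^{-t-3}\rho_t\le2^{-t-3}\kappa_t.\tag{8}
$$
Both inner products are thus positive. If $G_{t'}$ also holds for some $t'>t$, then stage $t'$ is active, since $\|\hat s_{t'}\|\ge2^{-t}-\xi_t-\xi_{t'}\ge2^{-t'}$. Finally,
$$
p_t(1+2^{-t-3})\le p_{t'}(1-2^{-t'-3})\le1.
$$
Together with (4), (7) and (8), this proves (6) for $v=m$ and $\Delta=\Delta(\theta)$ when $\mu\in\mathcal G_\theta$. Using $\rho_t\le\rho_{t'}$ in place of (7) proves it for $v=m-r$ and $\Delta=0$ on all of $\mathcal G$. Lemma 9 gives both claims about the curves.

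It remains to check consistency. If $\rho>0$, then for large $t$ the stage is active on $G_t$, and (8) applies with $\rho_t\to\rho$. If $\rho=0$, the stage is inactive on $G_t$, and $h_0$ is optimal. Since $p_t\to1$ and $\mathbb P(G_t)\to1$, we obtain $R_n\to R^*$ in both cases. ∎

*Proof of Theorem 4.* For (a), let $\hat m$ be the average of all $n$ vectors $y_iz_i$. Put $\lambda=\sqrt{2\log(2dn)/n}$ and $\hat s=(\hat m-r-\lambda)_+$. Output $h_u$ with $u=\hat s/\|\hat s\|$, or with $u=0$ if $\hat s=0$.

With probability at least $1-1/n$, every coordinate of $\hat m-m$ is at most $\lambda$ in absolute value. Then $0\le\hat s\le s$ and $\|s-\hat s\|\le2\lambda\sqrt k$. Hence
$$
\langle u,m-r\rangle=\langle u,s\rangle\ge\|\hat s\|\ge\rho-2\lambda\sqrt k,
$$
and (2) gives the bound.

For (b), use the staged learner with $d_t=d$, $\xi_t=4^{-t-2}$ and $N_t=5(d+t+3)16^{t+2}$. An active stage takes the lexicographically first minimizer of $\langle u,\hat m_t\rangle$ over
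$$
K_t=\{u\ge0:\ \|u\|=1,\ \langle u,\hat m_t-r\rangle\ge\|\hat s_t\|-4\xi_t\}.
$$
This set is compact and contains $\hat s_t/\|\hat s_t\|$. On $G_t$ we have $|\|\hat s_t\|-\rho|\le\xi_t$, so an active stage satisfies
$$
\langle u_t,m\rangle\ge\langle u_t,m-r\rangle\ge\rho-6\xi_t\ge2^{-t}-7\xi_t>0.\tag{9}
$$

Let $t<t'$, and suppose $G_t\cap G_{t'}$ holds and stage $t$ is active. As before, stage $t'$ is active. Since $6\xi_{t'}\le2\xi_t$,
$$
\langle u_{t'},m-r\rangle\ge\rho-2\xi_t\ge2^{-t-1}.
$$
The first inequality implies $u_{t'}\in K_t$. The choice of $u_t$ therefore gives $\langle u_t,m\rangle\le\langle u_{t'},m\rangle+2\xi_t$. We also have $\langle u_t,m-r\rangle\le\rho\le\langle u_{t'},m-r\rangle+2\xi_t$.

For either choice of $v$, it follows that $k_t\le(1+2^{-t-2})k_{t'}$. Since $p_t(1+2^{-t-2})\le p_{t'}$, inequality (4) gives (6) with $\Delta=0$. By Lemma 9, both errors are nonincreasing.

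On $G_t$, either (9) holds or the stage is inactive and $\rho\le2^{-t}+\xi_t$. In both cases $R(h_{u_t})-R^*\le2^{-t-1}$. Adding $\mathbb P(G_t^c)$ and $1-p_t$ yields $R_n-R^*\le2^{1-t}$ at stage $t$. Taking $t=\lceil\log_2(2/\delta)\rceil$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

We replace Lemma 7 by a quantitative comparison of two priors.

**Lemma 10.** *Let $\nu_0,\nu_1$ be finitely supported distributions on $[0,\infty)$ with $\nu_0(\{0\})>0$. Fix $m(1)$, and let $\mathbb E_i$ denote expectation when $m(2),\dots,m(d)$ are i.i.d. from $\nu_i$. Then every learner satisfies $|\mathbb E_1L_n-\mathbb E_0L_n|\le\sqrt{e^{d\chi}-1}$, where*
$$
\chi=\frac1{\nu_0(\{0\})}\sum_{k\ge1}\frac{(n+1)^k}{k!}\Big(\int a^k\,d(\nu_1-\nu_0)(a)\Big)^2.
$$

*Proof.* Under either prior, the vectors $(y_lz_l(j))_{l\le n+1}$ are independent across $j$ and independent of the labels. For $j\ge2$, their density relative to a standard Gaussian $g\in\mathbb R^{n+1}$ is
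$$
f_i(g)=\int\exp\Big(a\sum_lg_l-\frac{(n+1)a^2}2\Big)\,d\nu_i(a).
$$
We have $f_0\ge\nu_0(\{0\})$ and
$$
\mathbb E(f_1-f_0)^2=\iint e^{(n+1)aa'}\,d(\nu_1-\nu_0)(a)\,d(\nu_1-\nu_0)(a').
$$
Expanding the exponential shows that the $\chi^2$-divergence for one coordinate is at most $\chi$. For the whole sample it is at most $(1+\chi)^d-1$. Apply Cauchy–Schwarz to the function $F$ from the proof of Lemma 7. ∎

*Proof of Theorem 3.* In both parts we set $r(1)=r_1$ and $m(1)=r_1+b_1$, for positive constants $r_1,b_1$. We set $r(j)=r_0$ for $j\ge2$, where $r_0$ depends on $d$. These radii determine $\Sigma$. We will choose priors with the following properties as $d\to\infty$.

1. Under $\nu_0$, the mean is always simple, and $\kappa=\kappa_0:=r_1+b_1$.
2. Under $\nu_1$, $\kappa$ converges in probability to a constant $\kappa_1$.
3. For a constant $B$, the bound $\|m\|\le B$ always holds under $\nu_0$, and holds with probability tending to one under $\nu_1$.
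4. We have $d\chi\to0$, uniformly over the permitted values of $n$.

We first derive the conclusions from these properties. Since $\rho\ge b_1$, Lemma 6 gives $\delta>0$, independent of $d$, such that $\|m\|\le B$ and $R_n-R^*\le\delta$ imply $|L_n-\Phi(-\kappa)|\le\eta/8$. The hypothesis on the learner and Lemma 10 give
$$
\mathbb E_1L_n\le\mathbb E_0L_n+o(1)\le\Phi(-\kappa_0)+\eta/8+o(1).
$$
Under $\nu_1$, condition on $\|m\|\le B$ and $|\kappa-\kappa_1|\le\eta/8$. This event has probability $1-o(1)$. For large $d$, it therefore contains a mean for which
$$
L_n\le\Phi(-\kappa_0)+\eta/4,\qquad L_{n'}\ge\Phi(-\kappa_1)-\eta/4\ \text{ whenever }R_{n'}-R^*\le\delta.
$$
Part (a) follows if $\Phi(-\kappa_0)\le\eta/2$ and $\kappa_1\le\eta$. Part (b) follows if all the means lie in $\mathcal G_\theta$ and $\Phi(\kappa_0)-\Phi(\kappa_1)\ge\Delta(\theta)-\eta/2$.

*Priors for (a).* Take an odd integer $K>1/\gamma$. Choose $r_1$ with $\Phi(-r_1)\le\eta/2$, put $b=\eta/(2K)$, and choose $b_1$ with $b_1+r_1b_1/b\le\eta/2$. Set
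$$
\omega^2=\frac{2^{K-1}b^2}{d-1},\qquad r_0=(K-1)\omega.
$$
For $0\le l\le K$, place mass $2^{1-K}\binom Kl$ at $l\omega$. The even values of $l$ define $\nu_0$, and the odd values define $\nu_1$.

The support of $\nu_0$ lies in $[0,r_0]$, which gives property 1. Property 3 follows from $\|m\|^2\le\kappa_0^2+K^22^{K-1}b^2$.

Under $\nu_1$, let $H$ count the coordinates $j\ge2$ with $m(j)=K\omega$. Then $H\omega^2$ has mean $b^2$ and variance at most $b^2\omega^2\to0$. Since $\rho^2=b_1^2+H\omega^2$ and $\tau=r_1b_1+(K-1)H\omega^2$, property 2 holds with
$$
\kappa_1=\sqrt{b_1^2+b^2}+\frac{r_1b_1+(K-1)b^2}{\sqrt{b_1^2+b^2}}\le b_1+\frac{r_1b_1}b+Kb\le\eta.
$$

The priors have equal moments of order below $K$, because a $K$th finite difference annihilates polynomials of lower degree. Their $k$th moments differ by at most $(K\omega)^k$. Since $(n+1)K^2\omega^2=O(d^{-\gamma})$, we obtain $d\chi=O(d^{1-\gamma K})\to0$.

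*Priors for (b).* Choose $k>0$ with $\Phi(k)-\Phi(c_\theta k)\ge\Delta(\theta)-\eta/2$, and define $r_1,b_1,b_2$ by (3). Set
$$
\omega^2=d^{\gamma-1/2},\qquad r_0=\omega/d,\qquad\pi=\frac{b_2^2}{(d-1)\omega^2}.
$$
Let $\nu_0$ be the point mass at zero. Let $\nu_1$ put mass $\pi$ at $\omega$ and the rest at zero. For large $d$ this is a probability distribution, and all resulting means lie in $\mathcal G_\theta$. Property 1 holds with $\kappa_0=k$.

If $H$ counts the nonzero coordinates $j\ge2$ under $\nu_1$, then $H\omega^2\to b_2^2$ in probability, as above. Thus $\rho^2\to b_1^2+b_2^2$, $\tau\to r_1b_1$ and $\|m\|^2\to k^2+b_2^2$. This proves properties 2 and 3, with $\kappa_1=c_\theta k$. Finally, $(n+1)\omega^2\le2$, so $d\chi\le e^2d\pi^2=O(d^{-2\gamma})\to0$. ∎

## Appendix D. Proof of Theorem 5

We first verify that universally consistent learners exist. Given a classifier, approximate in measure its robustly correct positive and negative points by compact subsets. The closed $\varepsilon$-neighborhoods of these subsets are disjoint compact sets. Some finite union of rational boxes therefore contains the first and misses the second.

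It follows that one countable family of classifiers has infimum robust error $R^*$ for every distribution. By Hoeffding's inequality and a union bound, minimizing the robust training error over its first $n$ members is universally consistent.

We now construct the hard distribution. Rescale so that $\varepsilon=1$. Let $v$ have maximal Euclidean length subject to $\|v\|=1$, and let $u$ be orthogonal to $v$ with $\|u\|=1/10$. Maximality implies
$$
\|2v+tu\|>2\qquad(t\ne0).\tag{10}
$$
Write $[\alpha,t]=\alpha v+tu$ for $t\in[0,1]$. The distance between $[\alpha,t]$ and $[\alpha',t']$ is within $1/10$ of $|\alpha-\alpha'|$.

Let $c=\eta/9$. Our distributions contain four fixed atoms:

| Point | Location | Label | Mass |
|---|---|---|---|
| $p$ | $[0,0]$ | $+1$ | $1/2-4c$ |
| $g$ | $[1/2,0]$ | $-1$ | $c$ |
| $q$ | $[3/2,0]$ | $-1$ | $1/2-4c$ |
| $q'$ | $[9/4,0]$ | $-1$ | $c$ |

The remaining mass is divided into blocks $i=1,2,\dots$. Block $i$ has a positive and a negative side, each of mass $w_i=3c2^{-i}$, with $t\in T_i=(2^{-i},2^{1-i})$.

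- For odd $i$, the positive points are $[0,t]$ and the negative points are $[2,t]$.
- For even $i$, the positive points are $[-3/2,t]$ and the negative points are $[1/2,t]$.

The total mass is one, and the hyperplane orthogonal to $v$ through $v/4$ separates the labels with positive margin.

A block is *matched* if $t$ is uniform on $T_i$ on both sides. It is *split* if the two sides use disjoint finite sets of values of $t$. Let $\mathcal D_l$ denote any such distribution whose first $l$ blocks are split and whose other blocks are matched.

**Lemma 11.** *Under $\mathcal D_l$, suppose $R(h)-R^*<c2^{-l}$. Then $L(h)\le8c$ if $l$ is odd, and $L(h)\ge1/2-4c$ if $l$ is even.*

*Proof.* Say that two oppositely labeled points *conflict* if their distance is at most $2$. No classifier is robustly correct at both. Conversely, any conflict-free $\sigma$-compact set can be classified robustly, by predicting $+1$ exactly on the closed unit balls around its positive points.

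Let $A$ consist of the positive points with $\alpha=0$. Let $B$ consist of the negative points with $\alpha\in\{1/2,3/2\}$. Every point of $A$ conflicts with every point of $B$. By (10) and the distance estimate, the only other conflicts join the two sides of a block at equal values of $t$. In particular, a matched block contributes at most $w_i$ to the robust accuracy.

A classifier that is robustly correct nowhere in $B$ has robust accuracy at most
$$
V_A=(\tfrac12-4c)+c+\sum_iw_i+\sum_{i\le l,\ i\text{ odd}}w_i.
$$
This value is attained by selecting all positive points, $q'$, and the negative sides of the split odd blocks.

A classifier that is robustly correct nowhere in $A$ has robust accuracy at most
$$
V_B=(\tfrac12-4c)+2c+\sum_iw_i+\sum_{i\le l,\ i\text{ even}}w_i.
$$
This value is attained by selecting all negative points and the positive sides of the split even blocks.

Every classifier is of at least one of these two kinds. Hence $1-R^*=\max(V_A,V_B)$, and summing the geometric series gives $V_A-V_B=-c(-1/2)^l$.

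If $l$ is odd, $h$ must be of the first kind. It must also be robustly correct at $p$ and $q'$, since failing at either costs at least $c$. As $\|q-q'\|<1$, it classifies both $p$ and $q$ correctly. Thus $L(h)\le8c$.

If $l$ is even, $h$ must be of the second kind and robustly correct at $g$. As $\|p-g\|<1$, it misclassifies $p$. Thus $L(h)\ge1/2-4c$. ∎

**Lemma 12.** *Fix a learner, a distribution $\mathcal D_l$ and finitely many sample sizes. Block $l+1$ can be split so that $L_n$ changes arbitrarily little at all these sizes.*

*Proof.* Replace the uniform law on each side by the empirical law of $M$ independent uniform points, drawn independently for the two sides. Call the resulting random distribution $\mathcal D'$. Almost surely, the block is split.

Draw $k$ examples from $\mathcal D'$. Averaged over $\mathcal D'$, they can be coupled to equal $k$ i.i.d. examples from $\mathcal D_l$ unless one of the $2M$ new atoms is selected twice. This has probability at most $k^2/M$.

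Both $L_n$ and $L_n^2$ are expectations of fixed $[0,1]$-valued functions of at most $2n+2$ examples. Therefore
$$
\mathbb EL_n(\mathcal D')\to L_n(\mathcal D_l),\qquad\mathbb EL_n(\mathcal D')^2\to L_n(\mathcal D_l)^2
$$
as $M\to\infty$. Thus $L_n(\mathcal D')\to L_n(\mathcal D_l)$ in probability, and a union bound finishes the proof. ∎

*Proof of Theorem 5.* Start with all blocks matched. We split them one at a time and choose $n_1<n_2<\cdots$, maintaining for all $i\le l$ that
$$
L_{n_i}(\mathcal D_l)<\eta\quad(i\text{ odd}),\qquad L_{n_i}(\mathcal D_l)>\tfrac12-\eta\quad(i\text{ even}).
$$
Lemma 12 lets us split block $l$ while preserving the earlier inequalities. By consistency and Markov's inequality, the learner's output on $\mathcal D_l$ satisfies the hypothesis of Lemma 11 with probability tending to one. Since $8c<\eta$, every sufficiently large $n_l$ gives the new inequality.

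Let $\mathcal D$ be the distribution obtained after all blocks have been split. Its total variation distance from $\mathcal D_l$ is at most $2\sum_{i>l}w_i\to0$. For each fixed $i$, we therefore have $L_{n_i}(\mathcal D_l)\to L_{n_i}(\mathcal D)$. Hence $L_{n_i}(\mathcal D)\le\eta$ for every odd $i$, and $L_{n_i}(\mathcal D)\ge1/2-\eta$ for every even $i$. ∎
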